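# How Far Can the Spherical Mapping Be Improved? Bit Accuracy under Gaussian Noise of Unknown Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical Watermark (Hu et al., 2026) hides a message in the initial noise of a diffusion model by rotating a vector of signs. Under additive white Gaussian noise with per-bit signal-to-noise ratio $s$, this mapping has asymptotic bit accuracy $\Phi(\sqrt s)$. Long codes beat this value at any one known noise level, but the designer of a watermark does not choose the noise. We show that they cannot beat it at all noise levels together.

Consider any watermark for uniform messages whose latent has at most the mean energy of the Gaussian prior, with arbitrary length, key and extractor. If it is as accurate as the spherical mapping on $[s_0,\sqrt{s_0}]$ for a small $s_0$, then its gain at every $s$ is at most $Cs_0^{\,c/(\log\log(1/s_0))^2}$, where $c,C$ are absolute constants. Some dependence on $s_0$ is necessary. For long messages and at least two latent coordinates per bit, a message-dependent rotation improves the accuracy throughout $[s_0,1]$ and gains $\Omega(s_0^2)$. This construction uses an exponentially large key, and each single latent is exactly Gaussian on average over that key.

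## 1 INTRODUCTION

Latent watermarks encode a message in the Gaussian seed of a generative model and read it back after inversion. Inversion error and image processing are commonly modeled as white Gaussian noise on the seed. The noise variance depends on what happens to the image later, so one embedding must serve many noise levels.

Hu et al. (2026) map a sign vector to a latent by a secret rotation and a random radius. Their Appendix D shows that the bit accuracy tends to $\Phi(1/\sigma)$ at noise level $\sigma$, where $\Phi$ is the standard normal distribution function. With $N$ soft-combined copies of each bit, this becomes $\Phi(\sqrt s)$ for $s=N/\sigma^2$. They conclude that the mapping is optimal among binary mappings of equal energy.

Their argument compares individual symbols, and it does not extend to codes that mix many message bits. At a known small $s$, compression followed by channel coding achieves accuracy about $\frac12+\frac12\sqrt s$ (Shannon, 1959). The spherical mapping achieves about $\frac12+\frac12\sqrt{2s/\pi}$, a loss of 1.96 dB. Every point of its accuracy curve can be improved, and one may ask whether a single code improves the whole curve. On the erasure channel, nonlinear codes do dominate repetition at all noise levels (Roozbehani & Polyanskiy, 2019). We prove that Gaussian noise behaves differently.

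We make three contributions, all for uniform messages, the energy of the Gaussian prior, and white Gaussian noise.

1) We prove a $2/\pi$ law: over a range of noise levels spanning many octaves, no code retains a fixed part of the 1.96 dB throughout.

2) We prove that matching the spherical mapping under strong noise limits the gain at *every* noise level, uniformly in the message length and latent dimension.

3) We give an inefficient construction that, for long messages, improves the mapping on any compact range of positive noise levels. For the range $[s_0,1]$, it matches our bound on $\log(1/\text{gain})$ up to a factor $O((\log\log(1/s_0))^2)$.

## 2 RELATED WORKS

Gaussian Shading (Yang et al., 2024) and the PRC Watermark (Gunn et al., 2025) place coded bits in the signs of the latent. Gesny & Giboulot (2026) evaluate seed-based watermarks through the curve from noise variance to bit error, and they measure the equivalent noise of common image operations. Our converse applies to every such scheme that respects the energy of the prior.

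In information theory, the problem is to broadcast a binary source over a Gaussian channel. Posner (1967) and Chao et al. (1992) expand the error of a *fixed* block code as $s\to0$. Such expansions are not uniform in the block length, so they leave open whether the point at which a code falls behind uncoded signaling can be pushed to zero. Converses involving two noise levels appear in Reznic et al. (2006), Khezeli & Chen (2016), Kochman et al. (2020) and Roozbehani & Polyanskiy (2019).

The closest optimality results concern Gaussian sources with squared error, where uncoded transmission needs the least energy or power to attain its own distortion profile (Köken & Tuncel, 2017; Baniasadi & Tuncel, 2020). For that loss, uncoded transmission already meets Shannon's bound to first order as $s\to0$. For bit error it does not, so no bound at a single noise level can give our result. To our knowledge, neither the $2/\pi$ law nor the resulting optimality of the whole curve was known.

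Our proofs borrow the I-MMSE identity (Guo et al., 2005), decorrelation by revealing random coordinates (Montanari, 2008; Raghavendra & Tan, 2012), and sequential coupling (Marton, 1986). Our construction is a hybrid code in the spirit of Shamai et al. (1998) and Minero et al. (2015), and uses the likelihood encoder of Song et al. (2016).

## 3 METHOD

### 3.1 PROBLEM FORMULATION

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition 3.1** (Latent Watermark). *A latent watermark consists of a uniform message $m\in\{\pm1\}^k$, a key independent of $m$, and a possibly randomized embedding $x\in\mathbb R^n$ of the two with $\mathbb E\|x\|^2\le n$.*

The energy condition holds for every lossless scheme, including the complete pipeline of Hu et al. The key may be fresh for each image.

**Accuracy.** The extractor knows the key and $\sigma$, has unlimited computation, and receives $x+\sigma g$ with independent $g\sim\mathcal N(0,I_n)$. Put $z=\sqrt{k/n}\,x$ and $s=n/(k\sigma^2)$. Then $\mathbb E\|z\|^2\le k$, and the observation is equivalent to
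$$Y_s=sz+W_s,$$
where $W$ is a standard Brownian motion. With $M_s=\mathbb E[m\mid Y_s,\text{key}]$, define
$$A(s)=\tfrac1k\,\mathbb E\|M_s\|_1,\qquad q(s)=\tfrac1k\,\mathbb E\|M_s\|_2^2 .$$
The best average bit accuracy is $\mathrm{ACC}(s)=(1+A(s))/2$. It is nondecreasing in $s$. Our benchmark is $\Phi(\sqrt s)$.

### 3.2 METHODOLOGICAL DESIGN

The choice of rotation costs no energy, so it can carry additional information about the message. Let $n=Nk$ for a fixed integer $N\ge1$. Let $I_B(s)$ be the mutual information between a uniform sign $b$ and $\sqrt s\,b+G$, where $G\sim\mathcal N(0,1)$. Fix $s_0,\tau>0$ such that
$$3\kappa:=\tfrac N2\log(1+s_0/N)-I_B(s_0+\tau)>0. \tag{1}$$
Such a $\tau$ exists for every $s_0$, because binary inputs do not attain Gaussian capacity.

**Build Phase.** The key consists of $\lceil e^{k(I_B(\tau)+\kappa)}\rceil$ independent pairs $(u_\ell,\mathbf C_\ell)$. The vector $u_\ell\in\mathbb R^k$ has i.i.d. entries distributed as $\tau b+\sqrt\tau G$. The matrix $\mathbf C_\ell$ is an independent Haar orthogonal matrix.

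**Runtime Phase.** Given $m$, draw $\ell$ with probability proportional to
$$\Lambda_\ell(m)=\prod_i\frac{e^{m_iu_{\ell i}}}{\cosh u_{\ell i}}.$$
Draw $r^2\sim\chi^2(n)$ and output $x=r\,\mathbf C_\ell(m,0)/\sqrt k$. The extractor first identifies $\ell$ from $y=x/\sigma+g$, as specified in Appendix C. It then outputs the signs of $\sqrt s\,(\mathbf C_\ell^\top y)_i+u_{\ell i}$.

### 3.3 THEORETICAL ANALYSIS

The converse has two steps, proved in Appendices A and B. The first shows that good hard decisions across many scales force the posterior mean to nearly attain the information bound $q(s)\le s$.

**Theorem 3.1** (The $2/\pi$ Law). *Let $J\ge3$ be an integer, $a>0$, $\eta\in\mathbb R$, and $\epsilon_J=\exp(-cJ/\log^2J)$. Suppose a latent watermark satisfies*
$$A(s)\ge(1-\eta)\sqrt{2s/\pi}\qquad\text{at } s=2^pa\text{ for all integers }|p|\le J.$$
*Then $\eta\ge-C\epsilon_J$, and $q(a)/a\ge1-C(\max(\eta,0)\log^2J+\epsilon_J)$.*

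The second step shows that such a watermark is close to an affine function of a uniform message, once suitable side information is revealed. This controls all other noise levels.

**Theorem 3.2** (Rigidity). *Let $a>0$ and $0<\varepsilon\le1$. If a latent watermark satisfies $q(t)\ge(1-\varepsilon)t$ for all $t\in[a,4a]$, then*
$$\mathrm{ACC}(s)\le\Phi(\sqrt s)+C(\varepsilon^{1/7}+\sqrt a)\qquad\text{for every }s>0.$$

Together they give our main result.

**Theorem 3.3.** *Let $0<s_0\le1/100$. If a latent watermark satisfies $\mathrm{ACC}(s)\ge\Phi(\sqrt s)-s_0$ for all $s\in[s_0,\sqrt{s_0}]$, then*
$$\mathrm{ACC}(s)\le\Phi(\sqrt s)+Cs_0^{\,c/(\log\log(1/s_0))^2}\qquad\text{for every }s>0.$$

*Proof.* By enlarging $C$, we may assume that $s_0$ is small. Since $2\Phi(\sqrt s)-1\ge(1-s/6)\sqrt{2s/\pi}$, we have $A(s)\ge(1-3\sqrt{s_0})\sqrt{2s/\pi}$ on $[s_0,\sqrt{s_0}]$. Apply Theorem 3.1 at each point of $[s_0^{3/4},4s_0^{3/4}]$ with $J=\lfloor\frac14\log_2(1/s_0)\rfloor-2$. Then apply Theorem 3.2 with $a=s_0^{3/4}$. $\square$

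**Corollary 3.4.** *If a sequence of latent watermarks has $\liminf\mathrm{ACC}(s)\ge\Phi(\sqrt s)$ for each sufficiently small $s>0$, then $\limsup\mathrm{ACC}(s)\le\Phi(\sqrt s)$ for every $s>0$.*

*Proof.* Monotonicity of $\mathrm{ACC}$ and continuity of $\Phi$ make the hypothesis uniform on $[s_0,\sqrt{s_0}]$ for each small $s_0$. Apply Theorem 3.3 and let $s_0\to0$. $\square$

The next theorem, proved in Appendix C, shows that the error term in Theorem 3.3 cannot be removed.

**Theorem 3.5.** *Fix $N,s_0,\tau$ satisfying (1). For every message, the latent of Section 3.2 has law $\mathcal N(0,I_n)$, averaged over the key. As $k\to\infty$,*
$$\mathrm{ACC}(s)\ge\Phi(\sqrt{s+\tau})-o(1)\qquad\text{uniformly for }s\ge s_0.$$

To compare the two directions, fix $N\ge2$. Let $\mathrm{Gain}(s_0)$ be the supremum of $\mathrm{ACC}(s)-\Phi(\sqrt s)$ over all $s>0$, all $k$, and all latent watermarks with $n=Nk$ that meet the benchmark on $[s_0,1]$. Since $I_B(s)=s/2-s^2/4+O(s^3)$, condition (1) allows $\tau=s_0^2/5$ for small $s_0$. Thus, for small $s_0$,
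$$cs_0^2\;\le\;\mathrm{Gain}(s_0)\;\le\;Cs_0^{\,c/(\log\log(1/s_0))^2}. \tag{2}$$

## 4 DISCUSSION AND LIMITATIONS

The two sides of (2) do not match exactly. We expect the lower bound to have the correct order, but we have not proved this.

The converse is informative when the protected range reaches very strong noise, and its constants are not optimized. Over a moderate range the gain can be substantial. For the ratio $n/k=32$ used by Hu et al. and $s_0=1$, numerical evaluation of (1) allows $\tau\approx0.93$. This raises the limiting accuracy at $s=1$ from about 84% to about 92%.

Our results concern average bit accuracy under white Gaussian noise, and we report no image experiments. The construction takes exponential time and storage. Its losslessness holds for one image, and we claim no security when the key is reused.

## 5 CONCLUSION

Under white Gaussian noise and the energy of the prior, the spherical mapping is suboptimal at every single noise level, and even on every compact range. Nevertheless, no sequence of codes for uniform messages raises its limiting accuracy curve at one point without falling below it at another. In this sense, the optimality claim of Hu et al. extends from symbol mappings to all codes.

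## APPENDIX

In Appendices A and B, every conditional expectation and mutual information is also conditioned on the key. Write $\omega=(m,z)$.

We may assume that $z$ is bounded. Replacing it by $0$ when $\|z\|>T$ does not increase its energy, and changes $A$ and $q$ by $O(\Pr[\|z\|>T])$ uniformly in $s$. Theorems 3.1 and 3.2 then follow by letting $T\to\infty$.

We use three standard facts. In (F2) and (F3), $U$ is side information such that $(\omega,U)$ is independent of $W$, and $Y_t$ is sufficient for the path up to time $t$.

- **(F1)** For any $U$, Pinsker's inequality gives $\mathbb E(\mathbb E[m_i\mid U])^2\le2I(m_i;U)$. Independence of the bits gives $\sum_iI(m_i;U)\le I(m;U)$.
- **(F2)** $\frac{d}{dt}I(\omega;Y_t\mid U)=\frac12\mathbb E\operatorname{tr}\operatorname{Cov}(z\mid Y_t,U)$, and the right side is nonincreasing (Guo et al., 2005).
- **(F3)** The process $B_t=Y_t-\int_0^t\mathbb E[z\mid Y_{t'},U]\,dt'$ is a Brownian motion in the observer's filtration. For bounded $f(\omega)$, we have $d\,\mathbb E[f\mid Y_t,U]=\operatorname{Cov}(f,z\mid Y_t,U)\,dB_t$ (Fujisaki et al., 1972). Hence
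$$\tfrac d{dt}\mathbb E\|\mathbb E[f\mid Y_t,U]\|^2=\mathbb E\|\operatorname{Cov}(f,z\mid Y_t,U)\|_F^2.$$

## A Proof of Theorem 3.1

The constant $2/\pi$ arises because, at most scales, the posterior mean of a bit is nearly linear in the noise and therefore nearly Gaussian. We bound the deviation from linearity by a quantity that telescopes over scales.

Let $\hat z_t=\mathbb E[z\mid Y_t]$ and $e(t)=\mathbb E\|z-\hat z_t\|^2/k\le1$. Define
$$\Psi(s)=\frac{2I(\omega;Y_s)}{ks}=\frac1s\int_0^se(t)\,dt,\qquad \Gamma(s)=\int_0^s(e(t)-e(s))\,dt.$$
By (F1), $q(s)/s\le\Psi(s)\le1$. Also, $\Gamma$ is nondecreasing and $\Psi'(s)=-\Gamma(s)/s^2$.

**Lemma A.1.** $\ \frac1k\mathbb E\|\mathbb E[M_s\mid\omega]\|^2\le2\Gamma(s)\le4s(\Psi(s)-\Psi(2s))$.

*Proof.* Let $Y$ be the path up to time $s$, and draw $\omega'=(m',z')$ independently from the posterior given $Y$. The pairs $(\omega',Y)$ and $(\omega,Y)$ have the same law. By the chain rule,
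$$I(\omega;\omega')=2I(\omega;Y)-I(\omega,\omega';Y).$$
Put $\theta_t=z+z'-2\hat z_t$ and
$$T=\langle z+z',B_s\rangle-2\int_0^s\langle\hat z_t,dB_t\rangle-\frac12\int_0^s\|\theta_t\|^2dt.$$
Under the product of the laws of $(\omega,\omega')$ and $Y$, the variable $e^T$ is a stochastic exponential and has mean at most one. The Donsker–Varadhan inequality therefore gives $I(\omega,\omega';Y)\ge\mathbb ET$, with the expectation under the true law.

Under that law, the stochastic integral has mean zero, and
$$\mathbb E\langle z,B_s\rangle=\mathbb E\langle z',B_s\rangle=k\int_0^se(t)\,dt.$$
Moreover,
$$\mathbb E\langle z-\hat z_t,z'-\hat z_t\rangle=\mathbb E\|\hat z_s-\hat z_t\|^2=k(e(t)-e(s)),$$
so $\mathbb E\|\theta_t\|^2=4ke(t)-2ke(s)$. Thus $\mathbb ET=kse(s)$, and $I(\omega;\omega')\le k\Gamma(s)$.

Since $\mathbb E[m\mid\omega']=\mathbb E[M_s\mid\omega']$, (F1) proves the first inequality. The second follows from $\Psi(s)-\Psi(2s)\ge\Gamma(s)\int_s^{2s}t^{-2}dt$. $\square$

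**Expansion in the noise.** Let $i$ be an independent uniform index, included in all conditioning. For the rest of this appendix, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the probability space, and $|\cdot|$ is the Euclidean norm. For $j\in\mathbb Z$, put
$$a_j=2^ja,\quad g_j=W_{a_j}/\sqrt{a_j},\quad X_j=M_{a_j,i}/\sqrt{a_j},\quad Q_j=\|X_j\|^2=q(a_j)/a_j,\quad\Psi_j=\Psi(a_j).$$
Given $\omega$, expand $X_j$ in Hermite polynomials of the standard Gaussian vector $g_j$:
$$X_j=\mu_j+b_j\cdot g_j+R_j,$$
where $R_j$ collects the degrees at least two. Define the loss $L_j=1-\mathbb E|b_j|\in[0,1]$. Since $\|b_j\|^2\le Q_j\le\Psi_j\le1$,
$$0\le1-\Psi_j\le1-Q_j\le2L_j,\qquad \big\||b_j|-1\big\|^2\le2L_j. \tag{3}$$

The vectors $g_j$ and $g_{j+1}$ have correlation $2^{-1/2}$. Conditional expectation from either one to the other is the operator $\mathcal U$ that multiplies Hermite degree $l$ by $2^{-l/2}$. Define
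$$\xi_j=\sqrt2\,\mathbb E[X_{j+1}\mid\omega,g_j]-X_j.$$
Because $M$ is a martingale, **$\xi_j$ is orthogonal to every square-integrable function of $Y_{a_j}$**. Consequently,
$$\|\xi_j\|^2+Q_j=\|X_j+\xi_j\|^2\le2\|\mu_{j+1}\|^2+\|b_{j+1}\|^2+\tfrac12\|R_{j+1}\|^2.$$
Lemma A.1 gives $\|\mu_{j+1}\|^2\le4(\Psi_{j+1}-\Psi_{j+2})$. Therefore
$$\|\xi_j\|^2+\|\mu_{j+1}\|^2+\tfrac12\|R_{j+1}\|^2\le d_j:=Q_{j+1}-Q_j+8(\Psi_{j+1}-\Psi_{j+2}). \tag{4}$$
In particular, $0\le d_j\le9$.

**Lemma A.2.** *Let $w_j=\min(1,2^{-j}J)$. If $A(a_p)\ge(1-\eta)\sqrt{2a_p/\pi}$, then*
$$L_{p+1}\le2\eta+Ce^{-J}+C\log J\sum_{j\ge0}\sqrt{w_j}\,d_{p+j}.$$

*Proof.* Shift indices so that $p=0$. Put $\alpha=\sqrt{2/\pi}$ and $\beta=|b_1|$. Let $v=b_1/\beta$, or a fixed unit vector if $\beta=0$. Then $G_j=v\cdot g_j$ is standard normal given $\omega$.

*Step 1: expanding the absolute value.* We have
$$X_0+\xi_0=\beta G_0+Z,\qquad Z=\sqrt2(\mu_1+\mathcal UR_1).$$
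By (4) and the Hermite expansion, $\|Z\|^2+\|\nabla_{g_0}Z\|^2\le Cd_0$. Orthogonality of $\xi_0$ to $\operatorname{sign}X_0$ gives
$$\alpha(1-\eta)\le\mathbb E|X_0|\le\mathbb E|\beta G_0+Z|\le\alpha(1-L_1)+\langle Z,\operatorname{sign}G_0\rangle+2\mathbb E\big[|Z|\mathbf 1_{\beta|G_0|\le|Z|}\big]. \tag{5}$$
We split the last expectation into three parts.

- By (3), $\Pr[\beta<1/2]\le8L_1$. This event contributes at most $C\sqrt{L_1d_0}$.
- If $\beta\ge1/2$ and $|G_0|>1$, the integrand is at most $2Z^2$.
- For the remaining part, fix $\omega$ and the component of $g_0$ orthogonal to $v$. Let $Z^*$ be the maximum of $|Z|$ over $|G_0|\le1$. The Sobolev inequality $\sup_{[-1,1]}f^2\le C\int_{-1}^1(f^2+f'^2)$ gives $\|Z^*\|^2\le Cd_0$. Given $\omega$, the variables $G_0$ and $Z^*$ are independent. So this part contributes at most $\mathbb E[Z^*\mathbf 1_{|G_0|\le2Z^*}]\le Cd_0$.

Hence the last term of (5) is at most $C(d_0+\sqrt{L_1d_0})$.

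*Step 2: moving the middle term to higher scales.* Let $f_0(x)=\operatorname{sign}x-\alpha x$, which has only Hermite degrees at least three. Put $f_j=2^{j/2}\mathcal U^jf_0$, so that $\|f_j(G_j)\|\le2^{-j}$. By the definition of $\xi_j$,
$$\langle X_{j+1},f_{j+1}(G_{j+1})\rangle=\langle X_j+\xi_j,f_j(G_j)\rangle.$$
The left side tends to zero as $j\to\infty$. Since $Z$ has no component of degree one,
$$\langle Z,\operatorname{sign}G_0\rangle=\langle X_0+\xi_0,f_0(G_0)\rangle=-\sum_{j\ge1}\langle\xi_j,f_j(G_j)\rangle. \tag{6}$$

*Step 3: each summand is of second order.* For $j\ge1$ and $\rho=2^{-j}$,
$$f_j'(x)=\alpha\Big((1-\rho)^{-1/2}e^{-\rho x^2/(2(1-\rho))}-1\Big),\qquad |f_j'(x)|\le C\min(1,2^{-j}(1+x^2)).$$
Let $\bar f_j$ be $f_j$ with its argument clipped to $[-\sqrt{8J},\sqrt{8J}]$. It is $Cw_j$-Lipschitz, and $\|f_j(G_j)-\bar f_j(G_j)\|\le C2^{-j}e^{-J}$. Since $\xi_j$ is orthogonal to $\bar f_j(X_j)$,
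$$|\langle\xi_j,f_j(G_j)\rangle|\le Cw_j\sqrt{d_j}\,\|X_j-G_j\|+C2^{-j}e^{-J}.$$
The degree-one coefficient of $\xi_l$ is $b_{l+1}-b_l$. By (3) and (4),
$$\|X_j-G_j\|\le\|\mu_j+R_j\|+\|b_j-b_1\|+\|\beta-1\|\le3\sum_{l=0}^{j-1}\sqrt{d_l}+\sqrt{2L_1}.$$

Put $D=\sum_{j\ge0}\sqrt{w_jd_j}$. Since $w_0=1$ and $w_j\le\sqrt{w_jw_l}$ for $l\le j$, equations (5) and (6) yield
$$L_1\le\eta+C(D\sqrt{L_1}+D^2+e^{-J})\le\eta+\tfrac12L_1+C(D^2+e^{-J}).$$
Finally, $\sum_j\sqrt{w_j}\le C\log J$, so Cauchy–Schwarz gives $D^2\le C\log J\sum_j\sqrt{w_j}\,d_j$. $\square$

*Proof of Theorem 3.1.* Let $\gamma=c_0/\log^2J$ for a small absolute constant $c_0$. Put
$$\nu_p=e^{-\gamma|p|},\qquad S=\sum_{p\in\mathbb Z}\nu_pL_{p+1}<\infty.$$
By (3), $d_p$ is a combination of consecutive differences of the sequences $1-Q_p$ and $1-\Psi_p$, both of which lie in $[0,2L_p]$. Since $|\nu_p-\nu_{p-1}|\le C\gamma\nu_p$, summation by parts gives $\sum_p\nu_pd_p\le C\gamma S$. As $d_p\ge0$, it follows that $\sum_p\nu_pd_{p+j}\le Ce^{\gamma j}\gamma S$ for $j\ge0$. We also have $\sum_j\sqrt{w_j}\,e^{\gamma j}\le C\log J$.

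Use Lemma A.2 for $|p|\le J$, and $L_{p+1}\le1$ for all other $p$. This gives
$$S\le2\eta\sum_{|p|\le J}\nu_p+\frac C\gamma e^{-\gamma J}+Cc_0S.$$
Choose $c_0$ with $Cc_0\le1/2$. Then
$$0\le S\le4\eta\sum_{|p|\le J}\nu_p+C\epsilon_J.$$
The sum on the right lies between $1$ and $C\log^2J$, so $\eta\ge-C\epsilon_J$. The second claim follows from $1-Q_0\le2L_0\le CS$. $\square$

## B Proof of Theorem 3.2

We may assume that $\varepsilon$ is small. We may also assume $k\ge2$, since two independent copies of a watermark have the same $A$ and $q$ as one. Norms in this appendix are Euclidean or Frobenius.

**Step 1: revealing random bits.** Order the message bits by an independent uniform permutation, included in all conditioning. Define
$$F(j,t)=I(\omega;Y_t\mid m_{\le j}),\qquad \iota(j,t)=F(j,t)-F(j+1,t)=I(m_{j+1};Y_t\mid m_{\le j}).$$
Independence of the bits and symmetry of the ordering give
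$$\iota(j+1,t)-\iota(j,t)=I(m_{j+1};m_{j+2}\mid Y_t,m_{\le j})\ge0. \tag{7}$$
For $t\in[a,4a]$, (F1) gives $\iota(0,t)\ge(1-\varepsilon)t/2$, while $\sum_{j<k}\iota(j,t)\le F(0,t)\le kt/2$. With $h=\lfloor k/2\rfloor$, it follows that
$$|F(j,t)-(k-j)t/2|\le\varepsilon kt/2,\qquad \iota(0,t)\le t/2,\qquad \iota(h,t)-\iota(0,t)\le\varepsilon t. \tag{8}$$

For $0\le j<h$ and $t\in[a,2a]$, write $O=(m_{\le j},Y_t)$. Let $m'$ be the remaining $k'=k-j\ge k/2$ bits. Conditionally on $O$, let $\bar m,\bar z$ be the means of $m',z$, and put
$$H=\operatorname{Cov}(m'),\qquad K=\operatorname{Cov}(m',z),\qquad\Sigma=\operatorname{Cov}(z).$$
Let $H^\circ$ be the off-diagonal part of $H$. Write $\overline{\mathbb E}$ for expectation followed by uniform averaging over $j$ and $t$.

By (F2) and (8), $\mathbb E\operatorname{tr}\Sigma$ is at most $2F(j,a)/a\le k'+\varepsilon k$. It is at least $(F(j,4a)-F(j,2a))/a\ge k'-3\varepsilon k$. Applying (F3) to $z$ yields
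$$\overline{\mathbb E}\|\Sigma\|_F^2\le4\varepsilon k/a. \tag{9}$$
For two signs, Pinsker's inequality bounds the squared covariance by twice the mutual information. So (7) and (8) give
$$\overline{\mathbb E}\|H^\circ\|_F^2\le2k^2\cdot2\varepsilon a/h\le12\varepsilon ka. \tag{10}$$
At $t=2a$, we have $\mathbb E\|\bar m\|^2\ge k'q(2a)\ge2k'a(1-\varepsilon)$. At $t=a$, we have $\mathbb E\|\bar m\|^2\le2k'\iota(j,a)\le k'a(1+2\varepsilon)$. Applying (F3) to $m'$ yields
$$\overline{\mathbb E}\big(\operatorname{tr}\Sigma-\|K\|_F^2\big)\le5\varepsilon k. \tag{11}$$

**Step 2: an affine approximation.** Since the joint covariance is positive semidefinite, $K=H^{1/2}T$ for a matrix $T$ with $T^\top T\preceq\Sigma$. Using spectral calculus, set
$$V_0=K^\top\max(H,I)^{-1},\qquad P=\min(H,I).$$
Then $V_0V_0^\top\preceq T^\top T\preceq\Sigma$. The residual $\zeta_0=z-\bar z-V_0(m'-\bar m)$ satisfies
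$$\mathbb E[\|\zeta_0\|^2\mid O]=\operatorname{tr}\Sigma-\operatorname{tr}T^\top(2P-P^2)T\le\operatorname{tr}\Sigma-\|K\|_F^2+\|H^\circ\|_F\|\Sigma\|_F.$$
Here we used $2P-P^2\succeq P=H-(H-I)_+$. We also used $\|(H-I)_+\|_F\le\|H^\circ\|_F$, which follows from $H-I\preceq H^\circ$.

By (9)–(11) and Cauchy–Schwarz, $\overline{\mathbb E}\|\zeta_0\|^2\le12\varepsilon k$. We can therefore fix $j,t$ with
$$\mathbb E\|\zeta_0\|^2\le C\varepsilon k,\qquad\mathbb E\|\Sigma\|_F^2\le C\varepsilon k/a.$$

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $\lambda=\sqrt\varepsilon/a$. Put $V=\Pi V_0$, with columns $v_i$. The discarded eigenvalues sum to at most $\|\Sigma\|_F^2/\lambda$, so
$$\mathbb E\|z-\bar z-V(m'-\bar m)\|^2\le C\sqrt\varepsilon\,k.$$
From $VV^\top\preceq\Pi\Sigma\Pi$ we obtain
$$\|V\|_{\rm op}^2\le\lambda,\qquad\sum_i\|v_i\|^4\le\|\Sigma\|_F^2,\qquad\mathbb E\|V\|_F^2\le(1+2\varepsilon)k'. \tag{12}$$

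**Step 3: making the message independent of $V$.** Let $p_i=\mathbb E[m_i'\mid O,m'_{<i}]$. By (F1) and the chain rule, $\mathbb E\|p\|^2\le2I(m';O)\le2ka$.

Form $\tilde m$ from $m'$ as follows. Whenever $m_i'=\operatorname{sign}p_i$, flip this bit with probability $|p_i|/(1+|p_i|)$, using a fresh coin. Each $\tilde m_i$ is uniform given $O$ and the earlier bits and coins. Hence $\tilde m$ is uniform and independent of $O$. The expected number of flips is $\frac12\mathbb E\|p\|_1\le k\sqrt a$.

Given $O$, the coordinates of $m'-\tilde m-p$ are martingale differences with conditional variances at most $2|p_i|$. By (12) and Cauchy–Schwarz,
$$\mathbb E\|V(m'-\tilde m)\|^2\le2\lambda\,\mathbb E\|p\|^2+4\,\mathbb E\sum_i\|v_i\|^2|p_i|\le C\sqrt\varepsilon\,k.$$
We conclude that
$$z=z_0+V\tilde m+\zeta,\qquad\mathbb E\|\zeta\|^2\le C\sqrt\varepsilon\,k,$$
where $z_0=\bar z-V\bar m$ and $V$ are functions of $O$.

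**Step 4: bounding any extractor.** Fix $s>0$ and $0<\theta\le1/2$. With fresh standard Gaussian vectors $g',g''$, put
$$Y'=\sqrt s\,V\tilde m+\sqrt{1-\theta}\,g',\qquad Y''=\sqrt s\,\zeta+\sqrt\theta\,g''.$$
Then $\sqrt s\,z_0+Y'+Y''$ is an observation of $z$ at signal-to-noise ratio $s$. Since $m'$ is a random subset of the message, $(O,Y',Y'')$ allows recovery of $\tilde m$ with average accuracy at least $\mathrm{ACC}(s)-2\sqrt a$.

On the other hand, the chain rule and (F2) give
$$\sum_iI(\tilde m_i;Y''\mid O,Y',\tilde m_{<i})\le I(\zeta;Y'')\le Cs\sqrt\varepsilon\,k/\theta.$$
Give the extractor for bit $i$ the bits $\tilde m_{<i}$. By Pinsker's inequality, removing $Y''$ then lowers the best average accuracy by at most $C(s\sqrt\varepsilon/\theta)^{1/2}$. Next give it all bits other than $\tilde m_i$. Because $\tilde m$ is uniform and independent of $O$, its best accuracy is now $\mathbb E\,\Phi(\|v_i\|\sqrt{s/(1-\theta)})$.

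Concavity of $x\mapsto\Phi(\sqrt x)$ and (12) yield
$$\mathrm{ACC}(s)\le\Phi\left(\sqrt{\frac{s(1+2\varepsilon)}{1-\theta}}\right)+C\left(\frac{s\sqrt\varepsilon}{\theta}\right)^{1/2}+2\sqrt a.$$
Since $x\Phi'(x)$ is bounded, the first term is at most $\Phi(\sqrt s)+C(\varepsilon+\theta)$. Taking $\theta=\varepsilon^{1/6}$ proves the theorem for $s\le2\log(1/\varepsilon)$. For larger $s$, it follows from $1-\Phi(\sqrt s)\le\varepsilon$. $\square$

## C Proof of Theorem 3.5

**Losslessness.** The index $\ell$ is chosen without looking at the rotations. For each fixed $m$, the vector $\mathbf C_\ell(m,0)/\sqrt k$ is therefore uniform on the sphere and independent of $r$. Hence $x\sim\mathcal N(0,I_n)$.

**An ideal law.** Consider the law under which $\ell$ is uniform and $m$ has probabilities $2^{-k}\Lambda_\ell(m)$. Under it, the pairs $(m_i,u_{\ell i})$ are i.i.d. copies of $(b,\tau b+\sqrt\tau G)$, independent of the rest of the key.

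The ideal and true laws have the same conditional distribution of $\ell$ given $m$ and the key. Their total variation distance is thus $\frac12\mathbb E|\operatorname{avg}_\ell\Lambda_\ell(m)-1|$, with $m$ uniform and independent of the key. Split each $\Lambda_\ell$ according to whether it exceeds $e^{k(I_B(\tau)+\kappa/2)}$. The upper part has mean $o(1)$, by the law of large numbers under the ideal law. Given $m$, the average of the lower parts has variance at most $e^{-k\kappa/2}$. So the distance is $o(1)$, and we may work under the ideal law.

**Recovering the index.** For $s\ge s_0$, the extractor can rescale $y$ and add noise to simulate level $s_0$. First suppose that $r=\sqrt n$, so the result is $y_0=\sqrt{s_0}\,\mathbf C_\ell(m,0)+g$.

Let $p(\cdot\mid u)$ be the density of $\sqrt{s_0}(m,0)+g$ given $u_\ell=u$. Let $p_0$ be the density of $\mathcal N(0,(1+s_0/N)I_n)$. The extractor selects an index $\ell'$ that satisfies
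$$\frac1k\log\frac{p(\mathbf C_{\ell'}^\top y_0\mid u_{\ell'})}{p_0(y_0)}\ge I_B(\tau)+2\kappa. \tag{13}$$
For the true index, the law of large numbers shows that the left side converges in probability to
$$\tfrac N2\log(1+s_0/N)-\big(I_B(s_0+\tau)-I_B(\tau)\big)=I_B(\tau)+3\kappa.$$

For a false index, $\mathbf C_{\ell'}^\top y_0$ is rotation invariant and independent of $u_{\ell'}$. With probability $1-o(1)$, we have $|\,\|y_0\|^2/n-1-s_0/N|\le n^{-1/3}$. On this shell, the density of $\mathbf C_{\ell'}^\top y_0$ is at most $e^{o(k)}p_0$. Indeed, the noncentral chi-square density of $\|y_0\|^2$ is at most $1/2$, while the corresponding density under $p_0$ is at least $e^{-o(k)}$ by Stirling's formula.

By Markov's inequality under $p_0$, a false index satisfies (13) on the shell with probability at most $e^{-k(I_B(\tau)+2\kappa)+o(k)}$. A union bound shows that $\ell$ is recovered with probability $1-o(1)$.

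Now restore the radius, and put $\varrho=r/\sqrt n$. The relative entropy of the resulting joint law with respect to the previous one is at most
$$\tfrac12s_0k\,\mathbb E(\varrho-1)^2\le\tfrac12s_0k\,\mathbb E(\varrho^2-1)^2\le s_0.$$
The inequality $P(E)\le(D_{\rm KL}(P\|Q)+\log2)/\log(1/Q(E))$ shows that the failure probability still tends to zero.

**Recovering the bits.** With the true index, $m_i(\sqrt s(\mathbf C_\ell^\top y)_i+u_{\ell i})$ has law $\mathcal N(s\varrho+\tau,s+\tau)$ given $\varrho$. Therefore
$$\mathrm{ACC}(s)\ge\mathbb E\,\Phi\left(\frac{s\varrho+\tau}{\sqrt{s+\tau}}\right)-o(1)=\Phi(\sqrt{s+\tau})-o(1).$$
The last step is uniform in $s\ge s_0$, because $\varrho\to1$ in probability and $x\Phi'(x)$ is bounded. $\square$
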